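\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rank}{\mathrm{rank}}
\renewcommand{\d}{\mathrm{d}}
\title{One Prior for All Sample Sizes:\\ Optimal Order of the Averaged Bayesian Generalization Error in Non-Negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-negative matrix factorization (NMF) is a singular statistical model. The bounds on its Bayesian generalization error given by real log canonical thresholds hold in the limit of many observations of a fixed true matrix. We prove a bound that is uniform in the true matrix and the sample size. Consider NMF of $M\times N$ matrices with unit-variance normal, Poisson, or exponential entries and any compact parameter set. There is one prior such that, for all $n,r\geqq1$ and every realizable true matrix of rank at most $r$, the expected generalization error averaged over the sample sizes $n,\ldots,2n-1$ is at most $Cr(M+N)/n$, where $C$ is an absolute constant. If the parameter set is large enough and $r$ does not exceed $M$, $N$, or the inner dimension, no learning algorithm improves this order in the worst case. The proof rests on a general theorem for compact, continuously parametrized models. Any learning algorithm whose error is bounded, and at most $\Lambda/n$ with $\Lambda\geqq1$, is matched on such averages by Bayesian learning with a fixed prior, up to constant factors in error and sample size and an additive term of order $(1+\log\Lambda)/n$. The prior is obtained by an existence argument and is not explicit.
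\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{Paatero,Lee,Cemgil} is a standard tool for analyzing documents, images, and audio signals. Its three usual loss functions are the squared error, the I-divergence, and the Itakura--Saito divergence \cite{Fevotte}. They correspond to normal, Poisson, and exponential observations. In each case many parameters represent the same distribution, so the theory of regular statistical models does not apply.

For such singular models, the expected Bayesian generalization error is $\lambda/n+o(1/n)$ under standard conditions, where $n$ is the sample size and $\lambda$ is the real log canonical threshold (RLCT) \cite{Watanabe}. Aoyagi and Watanabe \cite{Aoyagi} determined $\lambda$ for reduced rank regression. For NMF of $M\times N$ matrices with inner dimension $H$, a positive prior, and a positive true factorization of inner dimension $H_0$, Hayashi and Watanabe \cite{HW} proved
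\[
\lambda\leqq\tfrac12\left[(H-H_0)\min\{M,N\}+H_0(M+N-1)\right].
\]
Hayashi \cite{Hayashi} treated gamma priors, and Hayashi, Maeda, and Esaki \cite{HME} recently replaced $M+N-1$ by $M+N-H_0$. These results fix the true matrix and let $n$ tend to infinity. They do not tell us how large $n$ must be, although in applications there are often only a few large matrices, with entries of very different magnitudes.

Finite-sample bounds are known for other procedures. Examples are the oracle inequality for quasi-Bayesian NMF \cite{AG} and the bounds for low-rank probability matrices in Kullback--Leibler loss \cite{FOO} and $L_1$ loss \cite{JO,CKT}, all of which contain logarithmic factors. For an unconstrained normal mean matrix, Matsuda and Komaki \cite{MK} found an explicit improper prior that shrinks toward low rank and is minimax over all matrices.

We ask whether Bayesian learning itself, with a prior fixed in advance, can have the optimal order at all sample sizes and all ranks at once. There are reasons for doubt. Minimax priors generally depend on the sample size \cite{Komaki}. In regression, the usual Bayesian average of models of different dimensions fails to have the minimax rate \cite{Yang}, and this has motivated alternatives to it \cite{EGR}. Ryabko \cite{Ryabko} showed that a fixed prior can match the \emph{cumulative} error of any predictor up to $O(\log n)$. However, when the error is of order $1/n$, its sum over the sample sizes from $n$ to $2n$ is bounded, so a cumulative estimate loses a factor $\log n$ on that range.

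In this paper, we answer the question affirmatively for the generalization error averaged over the sample sizes $n,\ldots,2n-1$. For each of the three distributions and every compact parameter set, we prove that one prior makes this average at most $Cr(M+N)/n$ for all $n,r\geqq1$ and all realizable true matrices of rank at most $r$. The constant $C$ is absolute. In particular, the bound does not involve $H$, the non-negative rank, or the magnitudes of the entries. The main step is a theorem, not specific to NMF, which merges procedures designed for different sample sizes into one prior.

Section 2 gives the framework and the theorems. Section 3 prepares the lemmas, and Section 4 proves the theorems. Section 5 discusses consequences and limitations.

\section{Framework and Main Result}

\subsection{Framework of Bayesian Learning}\label{framework}

Let $\Theta$ be a non-empty compact metric space. Let $p(w|\theta)$, $\theta\in\Theta$, be probability densities with respect to a $\sigma$-finite measure $\d w$ on a Euclidean space. We assume that $p(w|\theta)$ is continuous in $\theta$ for every $w$. A prior is a Borel probability measure $\varphi$ on $\Theta$. For training data $W^n=(W_1,\ldots,W_n)$, put
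\[
P^n_\theta(W^n)=\prod_{t=1}^np(W_t|\theta),\qquad
P^n_\varphi(W^n)=\int P^n_\theta(W^n)\,\varphi(\d\theta).
\]
The Bayesian predictive density is $p(w|W^n)=P^{n+1}_\varphi(W^n,w)/P^n_\varphi(W^n)$. If $\theta$ is the true parameter, the generalization error is
\[
G_n=\KL\bigl(p(\cdot|\theta)\,\|\,p(\cdot|W^n)\bigr),\qquad
\KL(u\|v)=\int u\log\frac uv .
\]
We write $\E_\theta$ for the expectation over $W^n\sim P^n_\theta$. By the chain rule,
\begin{equation}\label{chain}
F_n(\theta,\varphi):=\KL(P^n_\theta\|P^n_\varphi)=\sum_{m=0}^{n-1}\E_\theta[G_m].
\end{equation}
A \emph{learning algorithm} is any sequence of measurable predictive densities $\hat p(\cdot|W^n)$, $n\geqq0$. Its generalization error is defined in the same way.

For a finitely supported prior $\mu$, let
\[
I_n(\mu)=\sum_\theta\mu(\theta)F_n(\theta,\mu)
=\min_Q\sum_\theta\mu(\theta)\KL(P_\theta^n\|Q)
\]
be the mutual information between the parameter and the data, where $Q$ ranges over probability densities. The increment $I_{n+1}(\mu)-I_n(\mu)$ is the smallest $\mu$-average of the expected generalization error among all learning algorithms. It is attained by Bayesian learning with prior $\mu$. Since an algorithm may ignore an observation, the increment is non-increasing in $n$.

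We also use the Hellinger distance $h(u,v)=\|\sqrt u-\sqrt v\|_2$, and write $h(\theta,\theta')=h(P^1_\theta,P^1_{\theta'})$. It satisfies the standard inequalities
\begin{equation}\label{hell}
h(u,v)^2\leqq\KL(u\|v),\qquad
\int(P^n_\theta-P^n_{\theta'})_+\leqq\sqrt n\,h(\theta,\theta').
\end{equation}

\subsection{Main Theorem}

We consider three scalar distributions with mean $b$. The last column of the table is the Bhattacharyya divergence $\rho(a,b)=-\log\int\sqrt{p(w|a)p(w|b)}\,\d w$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}\hline
&$p(w|b)$&admissible means&$\rho(a,b)$\\\hline
normal&$(2\pi)^{-1/2}e^{-(w-b)^2/2}$&$\R$&$(a-b)^2/8$\\
Poisson&$e^{-b}b^w/w!$&$\R_{\geqq0}$&$(\sqrt a-\sqrt b)^2/2$\\
exponential&$b^{-1}e^{-w/b}$&$\R_{>0}$&$\log\{(a+b)/(2\sqrt{ab})\}$\\\hline
\end{tabular}
\end{center}
Fix one of them, and let $\mathcal M$ be the set of $M\times N$ matrices with admissible entries. For $b\in\mathcal M$, let $p_b(W)=\prod_{i,j}p(W_{ij}|b_{ij})$, and let $P_b^n$ be the density of $n$ independent such matrices. The divergence $\rho$ between two matrices is the sum over their entries.

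\begin{defi}[{\bf NMF model}]
An NMF model consists of a non-empty compact set $\Theta\subset\R_{\geqq0}^{M\times H}\times\R_{\geqq0}^{H\times N}$ such that $XY\in\mathcal M$ for all $(X,Y)\in\Theta$, together with the densities $p(W|X,Y)=p_{XY}(W)$.
\end{defi}

For $a\in\mathcal M$ and $n\geqq1$, define
\[
\Gamma_n(a)=\inf_{b\in\mathcal M}\left\{\KL(p_a\|p_b)+\frac{\bar r(b)(M+N)}{n}\right\},\qquad
\bar r(b)=\max\{1,\rank\,b\}.
\]
Here $\rank$ is the ordinary rank, which is at most the non-negative rank.

\begin{thm}[{\bf Main Theorem}]\label{main}
There is an absolute constant $C$ with the following property. Every NMF model has a prior $\varphi$ such that, for every true parameter $(A,B)\in\Theta$ and every $n\geqq1$,
\[
\frac1n\sum_{m=n}^{2n-1}\E_{(A,B)}[G_m]\;\leqq\;C\,\Gamma_n(AB)\;\leqq\;C\,\frac{\bar r(AB)(M+N)}{n}.
\]
\end{thm}

The prior depends only on the model. The first inequality shows that it also adapts to true matrices that are only close to a matrix of low rank. The Main Theorem will be derived from the following general result.

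\begin{thm}\label{general}
In the setting of Section \ref{framework}, let $\Lambda\geqq1$, and let $R_n:\Theta\to[0,\infty)$ satisfy $\sup_\theta R_0(\theta)<\infty$ and $R_n\leqq\Lambda/n$ for $n\geqq1$. Assume that $R_n(\theta)$ bounds the expected generalization error of some learning algorithm for all $n$ and $\theta$, or merely that
\begin{equation}\label{hyp}
I_{n+1}(\mu)-I_n(\mu)\leqq\sum_\theta\mu(\theta)R_n(\theta)
\end{equation}
for all $n\geqq0$ and all finitely supported priors $\mu$. Then there is one prior $\varphi$ such that, for every $\theta\in\Theta$ and every $n\geqq1$,
\[
\sum_{m=n}^{2n-1}\E_\theta[G_m]\leqq4\sum_{n/16<m<34n}R_m(\theta)+2\log\Lambda+27.
\]
\end{thm}

The comparison holds separately at each true parameter, and the worst-case constant $\Lambda$ enters only through its logarithm. Finally, a standard hypercube argument shows that the order in the Main Theorem is optimal.

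\begin{thm}\label{lower}
Consider an NMF model whose parameter set contains every pair $(X,Y)$ with entries in $[0,2]$ such that $XY$ has entries in $[1,2]$. Let $1\leqq r\leqq\min\{H,M,N\}$ and $n\geqq1$. For every learning algorithm there is $(A,B)\in\Theta$, with $AB$ of non-negative rank at most $r$, at which the expected generalization error averaged over the sample sizes $n,\ldots,2n-1$ is at least $r(M+N)/(210n)$.
\end{thm}

\section{Preparation}

Lemmas \ref{scalar}--\ref{info} verify condition (\ref{hyp}) for NMF. Lemmas \ref{lecam} and \ref{kernels} are used for Theorem \ref{general}.

For the three distributions, $\sqrt\rho$ is a distance in a Hilbert space. In the exponential case this follows from Frullani's formula, which gives $\rho(a,b)=\frac12\int_0^\infty(e^{-x/a}-e^{-x/b})^2\,\d x/x$ for scalars. Together with Jensen's inequality, we obtain, for $a,b,c\in\mathcal M$,
\begin{equation}\label{triangle}
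\rho(b,c)\leqq2\rho(a,b)+2\rho(a,c),\qquad2\rho(a,b)\leqq\KL(p_a\|p_b).
\end{equation}

The first lemma bounds each scalar density by a function that is entire in the mean.

\begin{lem}\label{scalar}
There is an absolute constant $\kappa\geqq1$ with the following property. For each of the three distributions and each admissible scalar $c$, there is a measurable function $f_c(z,w)$, entire in $z$, such that every admissible scalar $b$ satisfies $f_c(b,\cdot)\geqq0$, $Z_c(b):=\int f_c(b,w)\,\d w\in[1,\infty)$, and
\begin{align}
p(w|b)&\leqq e^{\rho(b,c)/8}f_c(b,w)/Z_c(b),\label{dom}\\
\int|f_c(c+s(b-c),w)|\,\d w&\leqq2^{\kappa\rho(b,c)}\qquad(s\in\mathbb C,\ |s|=2).\label{growth}
\end{align}
\end{lem}

\begin{proof}
In the first two cases we take $f_c(z,w)=p(w|z)$, so that only (\ref{growth}) needs proof. Put $z=c+\zeta$ with $|\zeta|=2|b-c|$.

\medskip\noindent(Case 1) Normal distribution. The integral equals $e^{(\mathrm{Im}z)^2/2}\leqq e^{16\rho(b,c)}$.

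\medskip\noindent(Case 2) Poisson distribution. The integral equals $e^{|z|-\mathrm{Re}z}$. If $b\geqq4c$, then
\[
|z|-\mathrm{Re}z\leqq2|\zeta|=4(b-c)\leqq12(\sqrt b-\sqrt c)^2.
\]
If $b<4c$, then $|z|\leqq(|z|^2+c^2)/(2c)$ gives
\[
|z|-\mathrm{Re}z\leqq|\zeta|^2/(2c)\leqq18(\sqrt b-\sqrt c)^2.
\]
Thus the integral is at most $e^{36\rho(b,c)}$.

\medskip\noindent(Case 3) Exponential distribution. Setting $f_c(z,w)=c^{-1}f_1(z/c,w/c)$, we may assume $c=1$. Define
\[
\psi(w)=\frac{1}{\pi w(1+\log^2w)},\qquad
\ell_b(w)=\frac{p(w|b)}{\psi(w)}=\pi\frac wb\,e^{-w/b}(1+\log^2w).
\]
Then $\psi$ is a probability density on $(0,\infty)$, and $1\leqq\|\ell_b\|_\infty=O(1+\log^2b)$. Since $\rho(b,1)\geqq\frac12|\log b|-\log2$, we can fix $K\geqq2$ such that
\begin{equation}\label{far}
3\|\ell_b\|_\infty\leqq e^{\rho(b,1)/8}\qquad\text{for }b\notin U_0:=[1/K,K].
\end{equation}
Next fix $\eta>0$ such that $\frac92\eta(b-1)^2\leqq\rho(b,1)/8$ on $U_0$, and put $U_1=[1/(2K),2K]$.

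The curve $b\mapsto\ell_b$ is smooth in the Banach space of bounded continuous functions. Let $\ell_1'$ be its derivative at $b=1$. We apply the Weierstrass theorem to the continuous extension of $\{\ell_b-\ell_1-(b-1)\ell_1'\}/(b-1)^2$. This gives a polynomial
\[
\Pi(z)=\ell_1+(z-1)\ell_1'+(z-1)^2\Pi_2(z)
\]
with coefficients in that space such that $\|\Pi(b)-\ell_b\|_\infty\leqq\eta(b-1)^2$ on $U_1$.

Let $y$ be the increasing affine function that maps $[3/(4K),3K/2]$ onto $[-1,1]$. We have $\max_{U_0}|y|<1$ and $\inf_{b\notin U_1}|y(b)|>1$. Hence, for a sufficiently large integer $q$, the polynomial $g(z)=(z-1)^2\{2\eta+y(z)^{2q}\}$ satisfies
\[
g(b)\leqq3\eta(b-1)^2\quad(b\in U_0),\qquad
g(b)\geqq2\max\{1,\|\Pi(b)\|_\infty\}\quad(b\notin U_1).
\]
Define $f_1(z,w)=\psi(w)\{\Pi(z)(w)+g(z)\}$, and abbreviate $f=f_1(b,\cdot)$, $p=p(\cdot|b)$, $g=g(b)$, $Z=Z_1(b)$.

For $b\in U_1$ we have $p+\frac12g\psi\leqq f\leqq p+\frac32g\psi$. Thus $1\leqq Z\leqq1+\frac32g$, and
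\[
\frac{pZ}{f}\leqq\frac{1+3g/2}{1+g/(2\|\ell_b\|_\infty)}\leqq\min\left\{1+\tfrac32g,\ 3\|\ell_b\|_\infty\right\}.
\]
For $b\notin U_1$ we have $\frac12g\psi\leqq f\leqq\frac32g\psi$, so $Z\geqq1$ and $pZ/f\leqq3\|\ell_b\|_\infty$. Inequality (\ref{dom}) now follows from the choice of $\eta$ on $U_0$ and from (\ref{far}) elsewhere.

For $\tau\in\mathbb C$, the function $f_1(1+\tau,w)$ is the sum of two terms. The first is $e^{-w}\{1+\tau(w-1)\}$, whose $L_1$ norm is at most $(1+|\tau|^2)^{1/2}$ by the Cauchy--Schwarz inequality. The second is $\psi(w)$ times a polynomial in $\tau$ that is divisible by $\tau^2$ and has bounded coefficients. Therefore $\int|f_1(1+\tau,w)|\,\d w\leqq(1+|\tau|^2)^{\kappa'}$ for an absolute constant $\kappa'$. The ratio $\log\{1+4(b-1)^2\}/\rho(b,1)$ is bounded, because it has finite limits at $b=0,1,\infty$. This proves (\ref{growth}).
\end{proof}

The next lemma is Auerbach's maximal determinant argument.

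\begin{lem}\label{auerbach}
If finitely many real functions $u_i$ span a space of dimension at most $D$ and satisfy $\|u_i\|_1\leqq\beta$, then $\int\max_i|u_i|\leqq D\beta$.
\end{lem}

\begin{proof}
Fix coordinates on the span, and choose among the $u_i$ a basis whose determinant has the largest absolute value. By Cramer's rule, every $u_i$ has coefficients in $[-1,1]$ in this basis. Hence $|u_i|$ is at most the sum of the absolute values of the basis functions.
\end{proof}

We use it to bound a localized version of the Shtarkov integral \cite{Shtarkov}.

\begin{lem}\label{envelope}
There is an absolute constant $C_1$ such that, for every $c\in\mathcal M$, every $n\geqq1$, and every non-empty finite $V\subset\mathcal M$, some probability density $Q_c$ satisfies
\[
P_b^n\leqq\exp\left\{C_1\bar r(b)(M+N)+\frac n4\rho(b,c)\right\}Q_c\qquad(b\in V).
\]
\end{lem}

\begin{proof}
First assume $\bar r(b)=r$ for all $b\in V$, and put $d=r(M+N)$. Define
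\[
\Phi(z,W^n)=\prod_{t=1}^n\prod_{i,j}f_{c_{ij}}\bigl(z_{ij},(W_t)_{ij}\bigr),\qquad
Z(b)=\int\Phi(b,\cdot)\geqq1,
\]
and $\tilde P_b=\Phi(b,\cdot)/Z(b)$. By (\ref{dom}), $P_b^n\leqq e^{n\rho(b,c)/8}\tilde P_b$. Expand
\[
\frac{\Phi(c+s(b-c),\cdot)}{Z(b)}=\sum_{k=0}^\infty s^ku_{k,b},
\]
and put $L(b)=\lceil\kappa n\rho(b,c)\rceil$. Cauchy's formula on $|s|=2$ and (\ref{growth}) give $\|u_{k,b}\|_1\leqq2^{L(b)-k}$. Since $\tilde P_b=\sum_ku_{k,b}$ has norm one, the partial sums $v_{k,b}=u_{0,b}+\cdots+u_{k,b}$ satisfy $\|v_{L(b),b}\|_1\leqq2$.

Both $Z(b)u_{k,b}$ and $Z(b)v_{k,b}$ are polynomials in $b$ of degree at most $k$, with coefficients that are functions of $W^n$. Write $b$ as a product of real $M\times r$ and $r\times N$ matrices. They then become polynomials of degree at most $2k$ in $d$ variables. Hence each of the families $\{u_{k,b}\}_{b\in V}$ and $\{v_{k,b}\}_{b\in V}$ spans a space of dimension at most
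\[
\binom{2k+d}{d}\leqq(1-e^{-\varepsilon})^{-d}e^{2\varepsilon k},\qquad\varepsilon:=\frac1{24\kappa}.
\]
Here we used $\binom{2k+d}{d}x^{2k}(1-x)^d\leqq1$ with $x=e^{-\varepsilon}$.

Let $e_L=\max\{\tilde P_b:b\in V,\ L(b)=L\}$, where an empty maximum is zero. By Lemma \ref{auerbach} and $e^{2\varepsilon}\leqq4/3$,
\[
\int e_L\leqq(1-e^{-\varepsilon})^{-d}\Bigl(2e^{2\varepsilon L}+\sum_{k>L}2^{L-k}e^{2\varepsilon k}\Bigr)
\leqq4(1-e^{-\varepsilon})^{-d}e^{2\varepsilon L}.
\]
Let $Q_c$ be proportional to $\sum_{L\geqq0}e^{-3\varepsilon L}e_L$. Then
\[
\tilde P_b\leqq4(1-e^{-\varepsilon})^{-d-1}e^{3\varepsilon L(b)}Q_c,
\]
and $3\varepsilon L(b)\leqq\{n\rho(b,c)+1\}/8$. This proves the claim when $\bar r$ is constant on $V$. In general, we partition $V$ by the value $r$ of $\bar r$ and mix the resulting densities with weights proportional to $2^{-r}$. This increases the exponent by at most $r\log2$.
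\end{proof}

The following inequality is due to Haussler and Opper \cite{HO}. We include a proof for completeness.

\begin{lem}\label{ho}
Let $\mu$ be a finitely supported prior on $\mathcal M$, and put $\alpha(a)=\sum_c\mu(c)e^{-n\rho(a,c)}$. Then $I_n(\mu)\geqq-\sum_a\mu(a)\log\alpha(a)$.
\end{lem}

\begin{proof}
Put $\sigma=\sum_c\mu(c)\sqrt{P_c^n}$, so that $\alpha(a)=\int\sigma\sqrt{P_a^n}$. If $a\sim\mu$ and $W^n\sim P_a^n$, each of the two factors on the right side of
\[
\frac{P_\mu^n}{P_a^n\,\alpha(a)}=\frac{\sigma}{\sqrt{P_a^n}\,\alpha(a)}\cdot\frac{P_\mu^n}{\sqrt{P_a^n}\,\sigma}
\]
has expectation one. By Jensen's inequality, the logarithm of the left side has non-positive expectation.
\end{proof}

\begin{lem}\label{info}
Put $C_2=\max\{3,C_1\}$. For every finitely supported prior $\mu$ on $\mathcal M$ and every $m\geqq1$,
\[
I_{m+1}(\mu)-I_m(\mu)\leqq2C_2\sum_a\mu(a)\Gamma_m(a).
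\]
\end{lem}

\begin{proof}
Put $n=\lceil m/2\rceil$. For each $a$ in the support of $\mu$, choose any $b=b(a)\in\mathcal M$. Apply Lemma \ref{envelope} with sample size $2n$ to the set of these matrices, and put $Q=\sum_c\mu(c)Q_c$. By (\ref{triangle}),
\begin{align*}
Q&\geqq P_b^{2n}\,e^{-C_1\bar r(b)(M+N)}\sum_c\mu(c)e^{-n\rho(b,c)/2}\\
&\geqq P_b^{2n}\,e^{-C_1\bar r(b)(M+N)-n\rho(a,b)}\,\alpha(a),
\end{align*}
and consequently
\[
\KL(P_a^{2n}\|Q)\leqq3n\KL(p_a\|p_b)+C_1\bar r(b)(M+N)-\log\alpha(a).
\]
We average over $a$, use Lemma \ref{ho}, and take the infimum over the choices $b(a)$. This gives
\[
I_{2n}(\mu)-I_n(\mu)\leqq C_2\,n\sum_a\mu(a)\Gamma_n(a).
\]
The left side is a sum of $n$ increments. Each is at least $I_{m+1}(\mu)-I_m(\mu)$, because $2n-1\leqq m$. Since $\Gamma_n\leqq2\Gamma_m$, the lemma follows.
\end{proof}

We now return to the general setting of Section \ref{framework}. We quote the minimax theorem of statistical decision theory in the following form; see \cite[Chapters 1 and 2]{LeCam} or \cite{Strasser}.

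\begin{lem}[{\bf Le Cam}]\label{lecam}
Consider a dominated family of distributions indexed by $\theta$, a compact metric space of actions, and a loss with values in $[0,\infty]$ that is lower semicontinuous in the action. Let $\beta(\theta)\in[0,\infty)$. Suppose that for every finitely supported prior $\mu$, some decision rule has $\mu$-average risk at most $\sum_\theta\mu(\theta)\beta(\theta)$. Then one randomized decision rule has risk at most $\beta(\theta)$ at every $\theta$.
\end{lem}

\begin{lem}\label{kernels}
Under the assumptions of Theorem \ref{general}, put $n_j=16^j$ and
\[
\beta_j(\theta)=4+\sum_{m=n_j}^{17n_j-1}R_m(\theta)\qquad(j\geqq0).
\]
There is a prior $\nu_*$ with $\sup_\theta F_1(\theta,\nu_*)<\infty$. Moreover, for each $j$ there is a Markov kernel $w\mapsto\nu_{j,w}$ from samples of size $n_j$ to $\Theta$ such that, for every $\theta$,
\begin{align}
\int P_\theta^{n_j}(w)\,F_{n_{j+1}}(\theta,\nu_{j,w})\,\d w&\leqq\beta_j(\theta),\label{good}\\
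\int P_\theta^{n_j}(w)\int h(\theta,\theta')\,\nu_{j,w}(\d\theta')\,\d w&\leqq3\Lambda4^{-j}.\label{near}
\end{align}
\end{lem}

\begin{proof}
Put $n=n_j$. We observe a sample of size $n$ and take as our action a prior $\nu$ on $\Theta$. The space of actions is compact and metrizable in the weak topology. We use the loss
\[
F_{16n}(\theta,\nu)+\frac n\Lambda\int h(\theta,\theta')^2\,\nu(\d\theta').
\]
It is convex in $\nu$. Weak convergence of priors implies pointwise convergence of $P_\nu^{16n}$. Hence the loss is lower semicontinuous, by Fatou's lemma applied to the non-negative integrand $u\log(u/v)-u+v$.

Given a finitely supported $\mu$, take its posterior $\mu_w$ as the action. The first term of the loss has average $I_{17n}(\mu)-I_n(\mu)$. In the second term, $\theta$ and $\theta'$ both have conditional law $\mu_w$ given $w$. The triangle inequality through $P^1_{\mu_w}$ and (\ref{hell}) show that the average of $h(\theta,\theta')^2$ is at most
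\[
4\{I_{n+1}(\mu)-I_n(\mu)\}\leqq4\Lambda/n.
\]
By (\ref{hyp}), the average risk is at most $\sum_\theta\mu(\theta)\beta_j(\theta)$.

Lemma \ref{lecam} gives a randomized rule with risk at most $\beta_j(\theta)$ everywhere. By convexity, we can replace the random action by its mean $\nu_{j,w}$. This proves (\ref{good}). Since $\sum_{m=n}^{17n-1}1/m\leqq\sum_{k=1}^{16}1/k<4$, we have $\beta_j\leqq8\Lambda$. Thus the mean of $h^2$ is at most $8\Lambda^2/n$ at every $\theta$, which implies (\ref{near}).

The prior $\nu_*$ is obtained in the same way, with no observation, the loss $F_1(\theta,\nu)$, and $\beta=R_0$.
\end{proof}

\section{Proof of Main Theorem}

We first prove Theorem \ref{general}. The idea is to find a prior that dominates half of its own image under the following operation: generate $n_j$ observations, draw a new parameter from $\nu_{j,w}$, and perturb it slightly. The factor one half is the same for all $j$. A mixture of separate priors would instead need weights that tend to zero.

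\begin{proof}[Proof of Theorem \ref{general}]
Markov kernels on $\Theta$ act on measures from the right, and $ST$ means that $S$ is applied first. The quantity
\[
\delta(S)=\sup_\theta\int h(\theta,\theta')\,S(\theta,\d\theta')
\]
satisfies $\delta(ST)\leqq\delta(S)+\delta(T)$.

\medskip\noindent(Step 1) Construction for finitely many scales. Define
\[
T_j(\theta,\cdot)=\int P_\theta^{n_j}(w)\,\nu_{j,w}(\cdot)\,\d w.
\]
Kernels of this type appear in Eaton's work on admissibility \cite{Eaton}. By (\ref{near}), $\delta(T_j)\leqq3\Lambda4^{-j}$.

Fix $J\geqq0$. Let $S_j$ be the identity kernel for $j>J$. For $j=J,\ldots,0$, define recursively
\begin{equation}\label{recursion}
S_j=\sum_{k=0}^\infty2^{-k-1}(S_{j+1}T_j)^kS_{j+1},
\end{equation}
and put $\varphi_J=\nu_*S_0$. Separating the term $k=0$, we obtain
\begin{equation}\label{renewal}
S_j=\tfrac12S_{j+1}+\tfrac12S_jT_jS_{j+1}\qquad(j\leqq J).
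\end{equation}
Formula (\ref{recursion}) also gives $\delta(S_j)\leqq2\delta(S_{j+1})+\delta(T_j)$. By (\ref{renewal}) and downward induction, every $j\geqq0$ satisfies
\begin{equation}\label{lazy}
S_j\geqq\tfrac12S_{j+1},\qquad\delta(S_j)\leqq6\Lambda4^{-j}.
\end{equation}

\medskip\noindent(Step 2) The cost of applying $S_j$. We claim that, for every prior $\nu$, every $\theta$, and every $j\geqq0$,
\begin{equation}\label{robust}
F_{n_j}(\theta,\nu S_j)\leqq2F_{n_j}(\theta,\nu)+\log(98\Lambda).
\end{equation}
Put $u=P_\nu^{n_j}$ and $v_L=P^{n_j}_{\nu S_{j+L}}$ for $L\geqq0$. By (\ref{lazy}) and (\ref{hell}),
\[
v_0\geqq2^{-L}v_L,\qquad\int(u-v_L)_+\leqq4^j\delta(S_{j+L})\leqq6\Lambda4^{-L}.
\]
On the set $E_L=\{u>2^{L+1}v_0\}$ we have $v_L<u/2$. Hence $\int_{E_L}u\leqq12\Lambda4^{-L}$. In particular $\bigcap_LE_L$ has $u$-probability zero, and
\[
\int_{\{u>0\}}\frac{u^2}{v_0}\leqq2+\sum_{L=0}^\infty2^{L+2}\cdot12\Lambda4^{-L}\leqq98\Lambda.
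\]
We may assume that $F_{n_j}(\theta,\nu)$ is finite. With $P=P_\theta^{n_j}$, we integrate the identity
\[
\log\frac P{v_0}=2\log\frac Pu+\log\frac{u^2}{v_0P}
\]
against $P$ and apply Jensen's inequality to the last term. This proves (\ref{robust}).

\medskip\noindent(Step 3) Comparison of consecutive scales. Let $j\leqq J$. By (\ref{recursion}), each $S_i$ has $S_{i+1}$ as a right factor. Hence $\varphi_J=\nu'S_j$ for some prior $\nu'$, and (\ref{renewal}) gives
\[
\varphi_J\geqq\tfrac12\varphi_JT_jS_{j+1}.
\]
In terms of densities of the data, this implies
\[
P_{\varphi_J}^{n_{j+1}}(w')\geqq\frac12\int P_{\varphi_J}^{n_j}(w)\,P^{n_{j+1}}_{\nu_{j,w}S_{j+1}}(w')\,\d w.
\]
The integrand is a joint density of $(w,w')$, which we compare with $P_\theta^{n_j}(w)P_\theta^{n_{j+1}}(w')$. Taking marginals does not increase the Kullback--Leibler divergence. By the chain rule, (\ref{robust}), and (\ref{good}),
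\begin{align}
F_{n_{j+1}}(\theta,\varphi_J)
&\leqq\log2+F_{n_j}(\theta,\varphi_J)+\int P_\theta^{n_j}(w)F_{n_{j+1}}(\theta,\nu_{j,w}S_{j+1})\,\d w\notag\\
&\leqq F_{n_j}(\theta,\varphi_J)+2\beta_j(\theta)+\log(196\Lambda).\label{step}
\end{align}
Moreover, (\ref{robust}) bounds $F_1(\theta,\varphi_J)$ independently of $J$. Thus, for each $m$, the quantity $F_m(\theta,\varphi_J)$ is bounded uniformly over all $J$ with $n_{J+1}\geqq m$. We can therefore subtract in (\ref{step}). By (\ref{chain}), the prior $\varphi_J$ satisfies
\begin{equation}\label{block}
\sum_{m=n_j}^{n_{j+1}-1}\E_\theta[G_m]\leqq2\beta_j(\theta)+\log(196\Lambda)
\end{equation}
for all $\theta$ and all $j\leqq J$.

\medskip\noindent(Step 4) Passage to the limit. Since $\Theta$ is compact, a subsequence of $(\varphi_J)$ converges weakly to a prior $\varphi$. Along it, $P^m_{\varphi_J}\to P_\varphi^m$ pointwise for every $m$. Fatou's lemma gives $F_m(\theta,\varphi)<\infty$, so $P_\varphi^m>0$ almost surely under $P_\theta^m$. At such data the predictive densities converge pointwise. By Fatou's lemma again, $\E_\theta[G_m]$ for $\varphi$ is at most the lower limit of its values for $\varphi_J$. Hence $\varphi$ satisfies (\ref{block}) for all $\theta$ and all $j\geqq0$.

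Given $n\geqq1$, the range $n\leqq m<2n$ meets at most two of the blocks $n_j\leqq m<n_{j+1}$. For each block that it meets, $n/16<n_j<2n$. We add (\ref{block}) over these blocks and use $16+2\log196<27$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Main Theorem]
An NMF model satisfies the assumptions of Section \ref{framework}. Let $\mathbf 1$ be the $M\times N$ matrix of ones, and put
\[
R_0(X,Y)=\KL(p_{XY}\|p_{\mathbf1}),\qquad R_m(X,Y)=2C_2\Gamma_m(XY)\quad(m\geqq1).
\]
The function $R_0$ is continuous, and hence bounded on $\Theta$. Condition (\ref{hyp}) holds for $n=0$ because $R_0$ is the error of a fixed density. It holds for $n\geqq1$ by Lemma \ref{info}, applied to the image of $\mu$ under $(X,Y)\mapsto XY$.

Taking $b=a$ in the definition of $\Gamma_m$ gives $\Gamma_m(a)\leqq\bar r(a)(M+N)/m$. This is the second inequality of the Main Theorem, and it allows us to take $\Lambda=2C_2(M+N)^2$. For $m>n/16$ we have $\Gamma_m\leqq16\Gamma_n$. Theorem \ref{general} therefore gives a prior with
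\[
\sum_{m=n}^{2n-1}\E_{(A,B)}[G_m]\leqq4\cdot34\cdot32\,C_2\,n\Gamma_n(AB)+2\log\{2C_2(M+N)^2\}+27.
\]
Since $n\Gamma_n(AB)\geqq M+N$, the right side is at most an absolute constant times $n\Gamma_n(AB)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
By transposition we may assume $N\geqq M$. Partition the rows into $r$ non-empty groups, of sizes $M_1,\ldots,M_r$. A block consists of the entries in one group and one column, so there are $rN$ blocks. For all three distributions, $\rho(1,2)>1/20$. Hence we can choose $b_k\in(1,2]$ with $M_k\rho(1,b_k)=1/(20n)$.

Independently for each block of group $k$, let the common mean of its entries be $1$ or $b_k$ with equal probabilities. The resulting matrix is the product of the $M\times r$ indicator matrix of the groups and an $r\times N$ matrix with entries in $[1,2]$. After padding with zeros, this factorization belongs to $\Theta$.

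Under this prior, the Bayesian predictive density minimizes the average error, and it is a product over blocks. Consider one block, with one-observation densities $u_0$ and $u_1$. For every density $v$,
\[
\KL(u_0\|v)+\KL(u_1\|v)\geqq\tfrac12h(u_0,u_1)^2=1-e^{-1/(20n)}\geqq\frac1{21n}.
\]
For $m<2n$, the Cauchy--Schwarz inequality gives
\[
\int\min\{u_0^{\otimes m},u_1^{\otimes m}\}\geqq\frac12\Bigl(\int\sqrt{u_0u_1}\Bigr)^{2m}\geqq\frac12e^{-1/5}>\frac25.
\]
Thus each block contributes at least $\frac12\cdot\frac25\cdot\frac1{21n}=\frac1{105n}$ to the average error at each sample size $m<2n$. The total is at least $rN/(105n)\geqq r(M+N)/(210n)$. After averaging over $m$, some parameter in the support of the prior has at least this error.
\end{proof}

\section{Discussion}

We consider the averaging over sample sizes, the comparison with RLCTs, the role of the distribution, and the remaining problems.

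\subsection{Individual Sample Sizes}

For $n=1$ there is no averaging. The Main Theorem gives $\E_{(A,B)}[G_1]\leqq C\bar r(AB)(M+N)$ for Bayesian learning from a single matrix of any size.

For general $n$, put $k=\lceil n/2\rceil$. The density $k^{-1}\sum_{m=k}^{2k-1}p(\cdot|W^m)$ uses at most $n$ observations. By convexity, its expected generalization error is at most $2C\Gamma_n(AB)$. This averaging device is standard \cite{YB}.

In the normal case the Bayesian predictive density itself can be bounded at every $n$, if the true rank is replaced by $H$. The argument uses a ratio of prior masses, as in \cite{GGV}.

\begin{prop}
In a normal NMF model, the prior of the Main Theorem satisfies
\[
\E_{(A,B)}[G_n]\leqq(24C+96)\frac{H(M+N)}{n}
\]
for every $(A,B)\in\Theta$ and every $n\geqq1$.
\end{prop}

\begin{proof}
Put $D=H(M+N)$, and write $F_m=F_m((A,B),\varphi)$. The Main Theorem gives $F_{2m}-F_m\leqq CD$ for $m\geqq1$, which settles the case $n<8$. Let $n\geqq8$. Put $\Delta=XY-AB$ and $\Psi(t)=\int e^{-t\|\Delta\|^2}\d\varphi$, where $\|\cdot\|$ is the Frobenius norm.

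The log likelihood ratio for $m$ observations is $\sqrt m\langle\Xi,\Delta\rangle-m\|\Delta\|^2/2$, where $\Xi$ is a standard normal matrix. Since $\rank\,\Delta\leqq2H$, we have $|\langle\Xi,\Delta\rangle|\leqq\xi\|\Delta\|$ with $\xi^2=2H\|\Xi\|_{\mathrm{op}}^2$. The standard bound $\E\|\Xi\|_{\mathrm{op}}^2\leqq(\sqrt M+\sqrt N)^2+1$ gives $\E\xi^2\leqq6D$. The log likelihood ratio lies between $-m\|\Delta\|^2-\xi^2$ and $-m\|\Delta\|^2/4+\xi^2$. Hence
\[
-\log\Psi(m/4)-6D\leqq F_m\leqq-\log\Psi(m)+6D.
\]

By convexity, $G_n$ is at most the posterior mean of $\|\Delta\|^2/2$. Jensen's inequality for the posterior mean of $e^{n\|\Delta\|^2/8}$ then gives
\[
\frac n4G_n\leqq2\xi^2+\log\frac{\Psi(n/8)}{\Psi(n)}.
\]
Put $k=\lfloor n/8\rfloor$, so that $4n\leqq64k$. The logarithm is at most $F_{64k}-F_k+12D\leqq(6C+12)D$. Taking expectations proves the claim.
\end{proof}

\subsection{Relationship with the RLCT}

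For a smooth positive prior density, the RLCT of NMF is at least that of reduced rank regression \cite{HW}. If $M=N\geqq H$ and the true rank is $r$, the formula of \cite{Aoyagi} gives
\[
\lambda\geqq\frac{(H+r)(4M-H-r)}8\geqq\frac{HM}4.
\]
Such a prior therefore pays for all $H$ components, even when the true rank is one. The prior of the Main Theorem has a smaller asymptotic averaged error once $H/\bar r(AB)$ exceeds an absolute constant. When $H$ is comparable to the true rank, the bounds in \cite{HW,HME} have the same order as ours and a much better constant. In that case, what the Main Theorem adds is validity from $n=1$ onward, uniformly in the true matrix.

\subsection{Robustness on Distribution}

In \cite{HW}, the Poisson and exponential models are reduced to the squared error by comparing Kullback--Leibler divergences on a compact set of positive means. The comparison constants deteriorate with the range of the means, because the two divergences are locally $(a-b)^2/(2a)$ and $(a-b)^2/(2a^2)$. This does not affect an RLCT, but it prevents a uniform bound. Lemma \ref{scalar} and inequality (\ref{triangle}) replace that comparison. As a result, the same constant $C$ covers Poisson matrices with zero entries and exponential matrices whose entries span any number of orders of magnitude.

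\subsection{Future Study}

Three problems remain. First, the prior comes from a minimax theorem and a weak limit. We have not shown that it has a density or that its posterior can be computed efficiently. An explicit prior with the same guarantee would be valuable. Second, we do not know whether one prior can achieve the bound $C\Gamma_n(AB)$ at every individual sample size, without averaging. Third, we have not optimized $C$, and we have assumed that the true distribution belongs to the model.

\section{Conclusion}

For normal, Poisson, and exponential NMF on a compact parameter set, one prior makes the Bayesian generalization error, averaged over the sample sizes $n,\ldots,2n-1$, at most $Cr(M+N)/n$ for all $n,r\geqq1$ and all realizable true matrices of rank at most $r$. This order is optimal under the conditions of Theorem \ref{lower}. The construction applies to every compact, continuously parametrized model that has a learning algorithm with bounded error uniformly of order $1/n$.

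\end{document}
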